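# On Stability of a Distributed Observer Over All Jointly Connected Networks: How Much Commutativity Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider the distributed observer whose coupling matrices are the orthogonal projections onto the agents' unobservable subspaces. It is known to converge for all coupling gains over all jointly connected networks if the plant is jointly detectable, grows at most polynomially, and commutes with these projections. We ask how much of the commutativity is needed. For every linear plant, such unconditional stability forces a weaker structure, which we call cascade coupling. For jointly detectable plants of at most polynomial growth, cascade coupling is also sufficient in scaled real Jordan coordinates, and in all coordinates if the system matrix is nilpotent. For the same class of plants, we determine when a change of coordinates yields unconditional stability. Such a change always exists for three agents, may not exist for four, and is NP-hard to detect for five.

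*Index Terms*—Distributed observer, switching networks, converse theorems, simultaneous triangularization.

## I. Introduction

In distributed state estimation, $N$ agents cooperate to reconstruct the state of a plant

$$\dot x=Ax\in\mathbb R^n,\qquad y_i=C_ix,\quad i\in\mathcal N:=\{1,\dots,N\},\tag{1}$$

although no single output need determine it. In the observer of Kim, Lee, and Shim [1], each agent designs its matrices from $(C_i,A)$ alone. It corrects the observable part of its estimate with $y_i$, and it passes the disagreement with its neighbors through the orthogonal projection $M_i$ onto its unobservable subspace.

Over switching networks, this and related observers converge if the graph stays strongly connected [2], if switching is fast [3], or if the plant is neutrally stable or satisfies a marginal stabilizability condition [4], [5]. Unstable plants are treated in [6] by a centralized design, and in [7] for a single observable output under a network-dependent bound on the instability.

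The closest work is that of Koo, Lee, and Shim [8], who assume *commutative coupling*, $AM_i=M_iA$. They show that the decay rate of each error mode is the decay rate of a coupling-only system minus the growth rate of that mode. For jointly detectable plants of at most polynomial growth, the observer is then *unconditionally stable*: it converges for all coupling gains over all jointly connected networks. Commutativity has since been avoided in a different, randomized setting [9]. To our knowledge, it has not been asked what structure these conclusions force on the observer of [1], or which plants acquire that structure in other coordinates.

The answer rests on *cascade coupling*, which allows Jordan chains to cross between subsystems as long as the coupling never feeds them back. We prove the following.

1. For every plant, unconditional stability implies cascade coupling (Theorem 1).
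2. If the semisimple part of $A$ commutes with each $M_i$, as it does in real Jordan coordinates, then the rate formula of [8] holds for a mode exactly when that mode has cascade coupling (Theorem 2).
3. For jointly detectable plants of at most polynomial growth in scaled real Jordan coordinates, cascade coupling is equivalent to unconditional stability. If $A$ is nilpotent, the coordinates may be arbitrary (Theorem 3).
4. For such plants, one change of coordinates gives unconditional stability for all sensors exactly when each imaginary eigenvalue is semisimple or has one Jordan block (Theorem 4). A sensor-dependent change always exists for $N\le3$ and may not exist for $N=4$. For $N\ge5$, its existence is $\exists\mathbb R$-complete to decide already when $A^2=O$ (Theorem 5).

Several tools are classical. The use of bounded traces on a matrix semigroup goes back to Burnside; see [10]. Triangular structure is a standard source of stability under switching [11], and polynomial growth of switched systems is known to require common invariant subspaces [12]. The thresholds three, four, and five come from the theory of systems of subspaces [13], [14].

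Section II fixes terminology, and Section III introduces cascade coupling. Section IV analyzes stability in given coordinates, and Section V studies the choice of coordinates. Section VI treats a vehicle platoon, and Section VII concludes.

*Notation:* The symbols $\otimes$, $\oplus$, $\operatorname{col}$, and $\operatorname{diag}$ denote the Kronecker product, direct sum, vertical stacking, and block diagonal matrix. The zero matrix is $O$, the norm is Euclidean, and $[X,Y]:=XY-YX$. Zero counts as an imaginary number.

## II. Preliminaries

### A. Communication Networks

A *network* is a right-continuous, piecewise constant signal $\sigma$ that selects graphs from a finite family of weighted digraphs on $\mathcal N$. The weight $a^{ij}_{\sigma(t)}\ge0$ is positive exactly when the link $j\to i$ is active, and $\mathcal L_{\sigma(t)}$ is the Laplacian.

A network is *jointly connected* if it has a positive dwell time and, for some $T>0$, the links active in any interval of length $T$ form a strongly connected graph. This is the uniform joint strong connectedness of [8].

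### B. Stability Definitions

**Definition 1.** A linear system with transition matrix $\Phi$ has *rate* $r\in\mathbb R$ on an invariant subspace $\mathcal M$ if there is a polynomial $p$ such that

$$\|\Phi(t,s)z\|\le p(t-s)e^{-r(t-s)}\|z\|,\qquad t\ge s,\ z\in\mathcal M.$$

It is *exponentially stable* if it has a positive rate. A periodic system is *exponentially unstable* if its monodromy matrix has spectral radius greater than one. □

## III. Problem Setup

### A. The Distributed Observer

Let $\mathcal U_i$ be the unobservable subspace of $(C_i,A)$, and let $M_i$ be the orthogonal projection onto it. The observer of [1] is

$$\dot{\hat x}_i=A\hat x_i-L_i(C_i\hat x_i-y_i)+\gamma_iM_i\sum_{j\in\mathcal N}a^{ij}_{\sigma(t)}(\hat x_j-\hat x_i).\tag{2}$$

Here $\gamma_i>0$ is the coupling gain. The matrix $L_i$ has its image in $\mathcal U_i^\perp$ and makes the observable part of $A-L_iC_i$ Hurwitz.

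Every $A$-invariant subspace is the unobservable subspace of any output matrix having it as kernel. We may therefore specify a system by a matrix and a list of invariant subspaces.

### B. The Objective and Known Facts

**Definition 2.** The observer is *unconditionally stable* if the dynamics of $\tilde x:=\operatorname{col}(\hat x_1-x,\dots,\hat x_N-x)$ is exponentially stable for all $\gamma_1,\dots,\gamma_N>0$ and all jointly connected networks. □

Our objective is to characterize this property. Let $\mathcal W:=\mathcal U_1\times\cdots\times\mathcal U_N$. For a polynomial $F$ in $A$, write $\mathsf F$ for the restriction of $I_N\otimes F$ to $\mathcal W$. Let $B_{\sigma(t)}$ be the restriction of $\operatorname{diag}(\gamma_1M_1,\dots,\gamma_NM_N)(\mathcal L_{\sigma(t)}\otimes I_n)$ to $\mathcal W$. The error dynamics leaves $\mathcal W$ invariant and reads there

$$\dot{\tilde x}=(\mathsf A-B_{\sigma(t)})\tilde x.\tag{3}$$

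The *coupling-only system* is

$$\dot z=-B_{\sigma(t)}z.\tag{4}$$

We use the following facts. They are Proposition 1, a bound in the proof of Proposition 4, and Proposition 6 (with $A=O$) of [8]. The last two rest on [15].

**Proposition 1.**

1. The error dynamics is exponentially stable if and only if (3) is.
2. System (4) has rate $0$ over every network.
3. If $\bigcap_i\mathcal U_i=\{0\}$ and the network is jointly connected, then (4) is exponentially stable. □

### C. Cascade Coupling Structure

Let $E_\zeta$ be the spectral projection of $A$ for the eigenvalue $\zeta\in\mathbb C$. Define

$$S:=\sum_\zeta\zeta E_\zeta,\qquad J:=A-S,\qquad J_0:=\sum_{\operatorname{Re}\zeta=0}JE_\zeta.$$

These are real polynomials in $A$. They are its semisimple part, its nilpotent part, and its nilpotent part on the imaginary axis.

**Definition 3.** Let $\mathbb R^n=\mathcal H_1\oplus\cdots\oplus\mathcal H_m$, and put $\mathcal F_k:=\mathcal H_1\oplus\cdots\oplus\mathcal H_k$ and $\mathcal F_0:=\{0\}$. This is a *cascade decomposition* if

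- (C1) $\mathcal U_i=\bigoplus_k(\mathcal U_i\cap\mathcal H_k)$ for every $i$;
- (C2) $A\mathcal F_k\subseteq\mathcal F_k$ and $J_0\mathcal F_k\subseteq\mathcal F_{k-1}$ for every $k$.

The system has *cascade coupling* if it has a cascade decomposition into mutually orthogonal subspaces. □

For an orthogonal decomposition, (C1) says that every $M_i$ is block diagonal. Condition (C2) says that $A$ is block triangular and that the imaginary eigenvalues of each diagonal block are semisimple.

The structure can be tested without searching for a decomposition. Let $\mathfrak A$ be the algebra generated by $I,A,M_1,\dots,M_N$. Put $\mathcal V_0:=\mathbb R^n$, and let $\mathcal V_{k+1}$ be the smallest $\mathfrak A$-invariant subspace containing $J_0\mathcal V_k$.

**Proposition 2.** The following are equivalent:

- (i) The system has cascade coupling.
- (ii) $\operatorname{tr}(J_0X)=0$ for every $X\in\mathfrak A$.
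- (iii) $\mathcal V_n=\{0\}$. □

*Proof:* Under (i), every $J_0X$ is strictly block triangular, which gives (ii).

Assume (ii), and let $\mathfrak I$ be the two-sided ideal of $\mathfrak A$ generated by $J_0$. All positive powers of an element of $\mathfrak I$ have trace zero, so the element is nilpotent. An algebra of nilpotent matrices is simultaneously strictly triangularizable [10]. Hence $\mathfrak I^n=\{O\}$, and (iii) follows from $\mathcal V_k=\mathfrak I^k\mathbb R^n$.

Assume (iii). The $\mathcal V_k$ decrease, so we may set $\mathcal F_k:=\mathcal V_{n-k}$ and $\mathcal H_k:=\mathcal F_k\cap\mathcal F_{k-1}^\perp$. Then (C2) holds. Each $M_i$ is symmetric and preserves every $\mathcal F_k$, so it preserves every $\mathcal H_k$. This gives (C1). ∎

Under commutative coupling, $\mathcal V_k=\operatorname{im}J_0^k$. Commutative coupling is thus a special case of cascade coupling.

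## IV. Stability Analysis

### A. Necessity of Cascade Coupling

No assumption on the plant is made in this subsection. We first locate a failure of cascade coupling on a closed walk through the agents.

**Proposition 3.** Suppose that cascade coupling fails. Then there are $m\ge2$, agents $i_1,\dots,i_m$ with $i_l\ne i_{l+1}$ (indices modulo $m$), and polynomials $F_1,\dots,F_m$ in $A$ such that

$$f(t):=\operatorname{tr}\big(e^{At}F_1M_{i_1}\cdots F_mM_{i_m}\big)\tag{5}$$

is unbounded on $[0,\infty)$. □

*Proof:* By Proposition 2, some product $X=F_1M_{i_1}\cdots F_mM_{i_m}F_{m+1}$, with each $F_l$ a polynomial in $A$, satisfies $\operatorname{tr}(J_0X)\ne0$. Choose one with $m$ minimal.

For a polynomial $F$ in $A$, both $J_0F$ and its restriction to $\mathcal U_i$ are nilpotent. Thus $\operatorname{tr}(J_0F)=\operatorname{tr}(J_0FM_i)=0$, and so $m\ge2$. By cyclicity of the trace, we may absorb $F_{m+1}$ into $F_1$. The identity $M_iFM_i=FM_i$ and minimality of $m$ exclude $i_l=i_{l+1}$, including $i_m=i_1$.

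Now

$$f(t)=\sum_\zeta\sum_{k\ge0}\frac{t^k}{k!}e^{\zeta t}\operatorname{tr}(J^kE_\zeta X),$$

and $\operatorname{tr}(JE_\zeta X)\ne0$ for some imaginary $\zeta$. The Laplace transform $\hat f$ therefore has a pole of order at least two at $\zeta$. A bounded $f$ would instead satisfy $|\hat f(\zeta+\varepsilon)|\le\sup|f|/\varepsilon$ for all $\varepsilon>0$. ∎

This walk can be turned into a destabilizing network, even if all agents regularly communicate with each other for a long time.

**Proposition 4.** Suppose that cascade coupling fails, and fix any gains and any $\Delta>0$. Then (3) is exponentially unstable over some periodic network with unit weights and dwell time at least $\Delta$, in which the complete graph occurs in every period. If $N\ge3$, all graphs can be taken undirected. □

*Proof:* Call a graph admissible if it has unit weights and, when $N\ge3$, is undirected. Let $\Sigma$ be the set of finite products of factors $e^{(\mathsf A-B)\tau}$, where $\tau\ge\Delta$, each $B$ belongs to an admissible graph, and the complete graph occurs at least once. Suppose, for a contradiction, that every element of $\Sigma$ has spectral radius at most one.

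Traces are then bounded on $\Sigma$ by $\dim\mathcal W$. Appending the empty graph shows that $e^{\mathsf At}\Sigma\subseteq\Sigma$ for $t\ge\Delta$. By linearity,

$$\sup_{t\ge0}|\operatorname{tr}(e^{\mathsf At}X)|<\infty\qquad\text{for every }X\in\operatorname{span}\Sigma.\tag{6}$$

The finite-dimensional space $\operatorname{span}\Sigma$ is invariant under left multiplication by each allowed factor, and hence by its inverse. It therefore contains $I$ and is invariant under $e^{(\mathsf A-B)\tau}$ for all real $\tau$. Differentiating, we find that it contains every product of $\mathsf A$ and the matrices $B$ of admissible graphs.

For the graph consisting of one link $e$ from $j$ to $i$, write $B_e=R_eD_e$. Here $D_e\tilde x:=\tilde x_i-\tilde x_j$. The vector $R_ev$ has $i$-th component $\gamma_iM_iv$, has $j$-th component $-\gamma_jM_jv$ if the link is undirected, and is zero elsewhere. Note that $D_e\mathsf F=FD_e$.

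Let $e_l$ be the link from $i_{l+1}$ to $i_l$, undirected if $N\ge3$. For $X:=\mathsf F_1B_{e_1}\cdots\mathsf F_mB_{e_m}$, cyclicity gives

$$\operatorname{tr}(e^{\mathsf At}X)=\operatorname{tr}\big(e^{At}F_1(D_{e_m}R_{e_1})F_2(D_{e_1}R_{e_2})\cdots F_m(D_{e_{m-1}}R_{e_m})\big).$$

We have $D_{e_{l-1}}R_{e_l}=-\gamma_{i_l}M_{i_l}$ unless the links are undirected and $i_{l-1}=i_{l+1}$. In that case, replace $B_{e_l}$ in $X$ by $B_gB_{e_l}$, where $g$ joins $i_l$ to a third agent. The corresponding factor becomes $(D_{e_{l-1}}R_g)(D_gR_{e_l})=-\gamma_{i_l}^2M_{i_l}$.

Thus $\operatorname{tr}(e^{\mathsf At}X)$ is a nonzero multiple of $f(t)$, which contradicts (6). ∎

The network in Proposition 4 depends on the gains. With directed links, one network defeats all large gains.

**Proposition 5.** Suppose that cascade coupling fails, and let $\Delta>0$. There are a periodic jointly connected network with dwell time at least $\Delta$ and a number $\gamma^*$ such that (3) is exponentially unstable whenever $\min_i\gamma_i\ge\gamma^*$. □

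*Proof:* While only the unit-weight link $j\to i$ is active, (3) gives

$$\dot{\tilde x}_i=(A-\gamma_iI)\tilde x_i+\gamma_iM_i\tilde x_j.$$

By variation of constants, as $\gamma_i\to\infty$, the transition over a time $\tau>0$ converges to the map that replaces $\tilde x_i$ by $M_ie^{A\tau}\tilde x_j$ and multiplies all other components by $e^{A\tau}$.

Let $t_1,\dots,t_m\ge N^2\Delta$. Activate the links

$$i_1\to i_m,\quad i_m\to i_{m-1},\quad\dots,\quad i_2\to i_1$$

in turn, for times $\Delta,t_m,\dots,t_2$. Then activate, one at a time, all links that do not point to $i_1$, dividing the time $t_1-\Delta$ equally among them. Repeating this schedule gives a jointly connected network.

In the limit of large gains, the value of $\tilde x_{i_1}$ after one period depends only on its initial value, through

$$Q=e^{A(t_1-\Delta)}M_{i_1}e^{At_2}M_{i_2}\cdots e^{At_m}M_{i_m}e^{A\Delta}.\tag{7}$$

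Since $\operatorname{im}Q\subseteq\mathcal U_{i_1}$, every nonzero eigenvalue of $Q$ is an eigenvalue of the limiting monodromy matrix. Moreover,

$$\operatorname{tr}Q=\operatorname{tr}(e^{At_1}M_{i_1}\cdots e^{At_m}M_{i_m}).$$

The matrices $e^{At}$, $t\ge N^2\Delta$, span all polynomials in $A$. If $\operatorname{tr}Q$ were bounded over all choices of $t_1,\dots,t_m$, then multilinearity would make (5) bounded. Hence $Q$ has spectral radius greater than one for some choice. Continuity of the spectral radius completes the proof. ∎

Propositions 4 and 5 give the following converse theorem.

**Theorem 1.** For any system (1), unconditional stability implies cascade coupling. In fact, either of the following already implies it:

1. One fixed choice of gains gives exponential stability over all periodic jointly connected networks.
2. Every periodic jointly connected network admits stabilizing gains with $\min_i\gamma_i$ arbitrarily large. □

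### B. Exact Range of the Rate Formula

Let $\mathbb R^n=\mathcal R_1\oplus\cdots\oplus\mathcal R_D$ be the real primary decomposition for $A$, where $\mathcal R_d$ belongs to the eigenvalues $\lambda_d\pm\mathrm i\mu_d$. Since each $\mathcal U_i$ is $A$-invariant, $\mathcal W$ is the direct sum of the subspaces $\mathcal W_d:=\prod_i(\mathcal U_i\cap\mathcal R_d)$. To treat them separately, we assume the following.

**Assumption 1.** $SM_i=M_iS$ for every $i\in\mathcal N$. □

This holds under commutative coupling, and in all coordinates when $A$ is nilpotent. It also holds whenever $S$ is normal, because $S^\top$ is then a polynomial in $S$ and preserves $\mathcal U_i$. In particular, it holds for every plant and all sensors in real Jordan coordinates.

Under Assumption 1, $M_i$ restricts to the orthogonal projection of $\mathcal R_d$ onto $\mathcal U_i\cap\mathcal R_d$. Hence $\mathcal W_d$ is invariant under (3) and (4). By *mode $d$* we mean the system with matrix $(A-\lambda_dI)|_{\mathcal R_d}$ and subspaces $\mathcal U_i\cap\mathcal R_d$. For this system, the role of $J_0$ is played by $J|_{\mathcal R_d}$.

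**Theorem 2.** Under Assumption 1, the following are equivalent for each $d$:

- (i) Mode $d$ has cascade coupling.
- (ii) For all gains, all networks, and all $r\in\mathbb R$, system (3) has rate $r$ on $\mathcal W_d$ if and only if (4) has rate $r+\lambda_d$ on $\mathcal W_d$. □

*Proof:* Assume (i), and work on $\mathcal W_d$. Let $\Phi_M$ be the transition matrix of (4), and let $\Psi$ be that of $\dot z=(\mathsf J-B_{\sigma(t)})z$. Since $\mathsf S$ commutes with $\mathsf J$ and $B_{\sigma(t)}$, the transition matrix of (3) is $e^{\mathsf S(t-s)}\Psi(t,s)$. The matrix $e^{-\lambda_dt}e^{\mathsf St}$ and its inverse are bounded. It thus suffices to show that $\Psi$ and $\Phi_M$ have the same rates.

Variation of constants gives

$$\Psi(t,s)=\Phi_M(t,s)+\int_s^t\Phi_M(t,\tau)\,\mathsf J\,\Psi(\tau,s)\,d\tau.\tag{8}$$

Let $\mathcal F_k$ be the subspaces of Definition 3 for mode $d$. Both transition matrices preserve each $\mathcal W_d\cap\mathcal F_k^N$, while $\mathsf J$ lowers $k$. Iterating (8) therefore terminates, and expresses $\Psi$ as a finite sum of iterated integrals of products $\Phi_M\mathsf J\Phi_M\cdots\mathsf J\Phi_M$.

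If $\Phi_M$ has rate $\rho$, each integral is bounded by a polynomial in $t-s$ times $e^{-\rho(t-s)}$. So $\Psi$ has rate $\rho$. Exchanging $\Psi$ and $\Phi_M$, with $-\mathsf J$ in place of $\mathsf J$, gives the reverse implication.

If (i) fails, apply Proposition 4 to mode $d$. It gives a network over which (3) does not have rate $-\lambda_d$ on $\mathcal W_d$. System (4) has rate $0$ by Proposition 1, so (ii) fails. ∎

The last step shows that, without cascade coupling, communication can make a mode's error grow exponentially faster than it would with no communication at all.

### C. Necessary and Sufficient Condition for Unconditional Stability

**Assumption 2.** The pair $(\operatorname{col}(C_1,\dots,C_N),A)$ is detectable, and $A$ has no eigenvalue with positive real part. □

Little is lost by the second requirement. If some agent cannot observe an exponentially growing mode, then (6) fails for $X=I$, so unconditional stability is impossible.

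**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and that $v^\top Av<0$ for all nonzero $v\in\mathcal R_d$ whenever $\lambda_d<0$. Then the observer (2) is unconditionally stable if and only if the system has cascade coupling. □

*Proof:* Necessity is Theorem 1. For sufficiency, by Proposition 1 we may consider each $\mathcal W_d$ separately.

Let $\lambda_d=0$. The subspace $\mathcal R_d$ is $\mathfrak A$-invariant, so condition (iii) of Proposition 2 passes to mode $d$. Detectability gives $\bigcap_i(\mathcal U_i\cap\mathcal R_d)=\{0\}$. Proposition 1 for mode $d$ and Theorem 2 now give exponential stability on $\mathcal W_d$.

Let $\lambda_d<0$, so that $v^\top Av\le-c\|v\|^2$ on $\mathcal R_d$ for some $c>0$. At an agent $i$ for which $\|\tilde x_i\|$ is maximal, $M_i\tilde x_i=\tilde x_i$ gives

$$\frac12\frac{d}{dt}\|\tilde x_i\|^2=\tilde x_i^\top A\tilde x_i+\gamma_i\sum_ja^{ij}_{\sigma(t)}\big(\tilde x_i^\top\tilde x_j-\|\tilde x_i\|^2\big)\le-c\|\tilde x_i\|^2.$$

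Hence $\max_i\|\tilde x_i\|$ decays at rate $c$. ∎

**Remark 1.** The two coordinate-dependent hypotheses of Theorem 3 hold automatically when $A$ is nilpotent. For general $A$, they hold in *scaled real Jordan coordinates*. These are real Jordan coordinates in which the nilpotent parts of the stable blocks have been scaled to be sufficiently small. They depend on $A$ alone. □

## V. Choice of Coordinates

Designing (2) in the coordinates $Tx$ amounts to making each $M_i$ orthogonal for the inner product defined by $T^\top T$. We call coordinates *stabilizing* if the resulting observer is unconditionally stable. Under Assumption 2, they are known to exist when $A$ is diagonalizable [8, Remark 1].

In this section we view $\mathcal R_d$ as a vector space over a field $\mathbb K$. If $\mu_d=0$, then $\mathbb K=\mathbb R$. Otherwise $\mathbb K=\mathbb C$, with $(S-\lambda_dI)/\mu_d$ as multiplication by $\mathrm i$. The map $J$ is $\mathbb K$-linear, the $\mathbb K$-subspaces are the $S$-invariant real subspaces, and the $A$-invariant subspaces are the $J$-invariant $\mathbb K$-subspaces.

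### A. A Coordinate-Free Criterion

**Proposition 6.** Under Assumption 2, the following are equivalent:

- (i) Stabilizing coordinates exist.
- (ii) The system has a cascade decomposition, not necessarily orthogonal.
- (iii) Each mode with $\lambda_d=0$ has a cascade decomposition into $\mathbb K$-subspaces. □

*Proof:* Theorem 1 shows that (i) implies (ii).

Assume (ii). Let $K$ act as multiplication by $k$ on $\mathcal H_k$, and put $\bar K:=\sum_\zeta E_\zeta KE_\zeta$. This matrix is real, commutes with $S$, and preserves every $\mathcal U_i$. The identity

$$\bar K-kI=\sum_\zeta E_\zeta(K-kI)E_\zeta$$

gives $(\bar K-kI)\mathcal F_k\subseteq\mathcal F_{k-1}$. Hence $\bar K$ is diagonalizable, and its eigenspaces $\mathcal H'_k:=\ker(\bar K-kI)$ satisfy $\mathcal H'_1\oplus\cdots\oplus\mathcal H'_k=\mathcal F_k$. The subspaces $\mathcal U_i\cap\mathcal R_d$ and $\mathcal F_k\cap\mathcal R_d$ are $\bar K$-invariant, so they split along these eigenspaces. The pieces $\mathcal H'_k\cap\mathcal R_d$ thus prove (iii).

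Assume (iii). The given pieces, listed mode by mode, together with the stable $\mathcal R_d$, form a cascade decomposition of $\mathbb R^n$. Choose an inner product that makes this decomposition orthogonal, makes $S$ skew-adjoint on each given piece, and makes a scaled real Jordan basis of each stable $\mathcal R_d$ orthonormal. Then $S$ is normal, and Theorem 3 gives (i). ∎

### B. Coordinates That Serve All Sensors

A decentralized design requires coordinates that do not depend on the sensors of other agents. The next theorem identifies the plants that have them.

**Theorem 4.** Suppose that $A$ has no eigenvalue with positive real part. The following are equivalent:

- (i) One choice of coordinates is stabilizing for every jointly detectable finite family of sensors.
- (ii) Every such family admits stabilizing coordinates.
- (iii) Each imaginary eigenvalue of $A$ is semisimple or has geometric multiplicity one. □

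*Proof:* Clearly (i) implies (ii).

Assume (iii), and use scaled real Jordan coordinates. Keep $\mathcal R_d$ as a single piece if $J_0$ vanishes on it. Otherwise, split it into the $\mathbb K$-lines of its one Jordan chain. Its only invariant subspaces are then the kernels of the powers of $J|_{\mathcal R_d}$, so (C1) holds for all sensors. Theorem 3 gives (i).

Suppose that (iii) fails. We work inside a mode with $\lambda_d=0$, $J\ne O$, and $\dim_{\mathbb K}\ker J\ge2$. The $\mathbb K$-linear maps preserving a given family of subspaces form a finite-dimensional space. Hence there are finitely many $J$-invariant subspaces such that any map preserving them preserves all $J$-invariant subspaces. (Such maps are studied in [16].) Add two distinct lines of $\ker J$, and take the resulting family as the $\mathcal U_i$. This system is jointly observable.

If it had stabilizing coordinates, Proposition 6 and $J\ne O$ would give a projection $\Pi\ne O,I$ preserving all $J$-invariant subspaces. It preserves every line of $\ker J$, so it is scalar there. Replacing $\Pi$ by $I-\Pi$ if necessary, assume that it vanishes on $\ker J$.

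Take $v=\Pi v\ne0$, and let $k\ge1$ be maximal with $J^kv\ne0$. Choose $w\in\ker J$ outside $\mathbb KJ^kv$. The Jordan chain $v+w,Jv,\dots,J^kv$ spans an invariant subspace that meets $\ker J$ in $\mathbb KJ^kv$. This subspace contains $\Pi(v+w)=v$ and therefore $w$, a contradiction. Thus (ii) fails. ∎

### C. Dependence on the Number of Agents

Two double integrators already violate condition (iii) of Theorem 4. For such plants, the answer depends on the sensors.

Recall that $\exists\mathbb R$ is the class of decision problems reducible in polynomial time to the real solvability of polynomial equations. It contains NP, and solvability of systems of quadratic equations is complete for it [17].

**Theorem 5.** Consider systems satisfying Assumption 2.

1. If $N\le3$, stabilizing coordinates always exist.
2. For $N=4$, there is a jointly observable system with $n=4$ and $A^2=O$ that has none.
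3. For each fixed $N\ge5$, deciding their existence for jointly observable systems with rational data and $A^2=O$ is $\exists\mathbb R$-complete, and hence NP-hard. □

*Proof:* 1) By repeating sensors, assume $N=3$. By Proposition 6, we may consider a nilpotent $J$ on a nonzero $\mathbb K$-space with invariant subspaces $\mathcal U_1,\mathcal U_2,\mathcal U_3$.

It suffices to find a projection $\Pi\ne O$ with $J\Pi=O$ that preserves each $\mathcal U_i$. Indeed, we can then take $\mathcal H_1:=\operatorname{im}\Pi$ and continue by induction on $\ker\Pi$, with the nilpotent map $(I-\Pi)J$ and the subspaces $\mathcal U_i\cap\ker\Pi$. We use repeatedly that a nonzero invariant subspace meets $\ker J$ nontrivially.

If two of the subspaces intersect nontrivially, choose a nonzero $v\in\ker J$ in their intersection. If the sum of all three is direct, choose such a $v$ in a nonzero $\mathcal U_i$, or anywhere if all are zero. In both cases, $v$ lies outside the sum of those $\mathcal U_i$ that do not contain it. Take a functional $\phi$ that vanishes on this sum and has $\phi(v)=1$, and set $\Pi:=v\phi$.

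In the remaining case, the pairwise intersections are trivial and $\mathcal U_3\cap(\mathcal U_1+\mathcal U_2)\ne\{0\}$. Choose a nonzero $v=v_1+v_2\in\mathcal U_3\cap\ker J$ with $v_j\in\mathcal U_j$. Then $Jv_1=-Jv_2\in\mathcal U_1\cap\mathcal U_2$, so both vanish.

Take a functional $\phi$ on $\mathcal U_3$ with $\phi(v)=1$. Extend it to functionals $\phi_1$ and $\phi_2$ vanishing on $\mathcal U_2$ and $\mathcal U_1$, respectively. Then $\phi_j(v_k)=\delta_{jk}$, and $\Pi:=v_1\phi_1+v_2\phi_2$ is a projection with $J\Pi=O$. It maps $\mathcal U_1,\mathcal U_2,\mathcal U_3$ onto the lines through $v_1,v_2,v$.

2) Let $A=I_2\otimes A_0$ with $A_0:=\begin{bmatrix}0&1\\0&0\end{bmatrix}$, and write the state as $(z_1,z_2)$ with $z_j=\operatorname{col}(p_j,v_j)$. For $h\ne0$, take the outputs

$$p_1,\qquad p_2,\qquad p_1-p_2,\qquad p_1-p_2-hv_2.$$

Their unobservable subspaces are given by $z_1=0$, $z_2=0$, $z_1=z_2$, and $z_1=(I+hA_0)z_2$. A projection preserving the first three has the form $\operatorname{diag}(Z,Z)$. Preserving the fourth forces $[Z,A_0]=O$, and the only such projections $Z$ are $O$ and $I$. A cascade decomposition would thus have one nonzero piece, which is impossible because $J_0=A\ne O$.

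3) See the Appendix. ∎

In contrast, the existence of coordinates with commutative coupling is decided by linear equations, for any plant and any $N$.

**Proposition 7.** Coordinates with commutative coupling exist if and only if some real matrix $Y$ satisfies

$$[J,[J,Y]]=-2J,\qquad Y\mathcal U_i\subseteq\mathcal U_i\quad\text{for all }i.\tag{9}$$

□

*Proof:* If $J=O$, both statements hold, by real Jordan coordinates and $Y=O$. So let $J\ne O$.

Call $(J,H,Y)$ a triple if $[J,Y]=H$, $[H,J]=2J$, and $[H,Y]=-2Y$. We use two results from [18, Ch. III, Sec. 11]. The Jacobson–Morozov theorem states that a nonzero nilpotent element of a completely reducible real matrix Lie algebra extends to a triple in that algebra. Morozov's lemma states that, in any finite-dimensional real Lie algebra $\mathfrak g$, a pair with $H\in[J,\mathfrak g]$ and $[H,J]=2J$ extends to a triple in $\mathfrak g$.

Under commutative coupling, $J$ belongs to the algebra of matrices commuting with all $M_i$. This algebra is closed under transposition and is therefore completely reducible. The Jacobson–Morozov theorem gives (9).

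Conversely, assume (9). Replacing $Y$ by $\sum_\zeta E_\zeta YE_\zeta$ places it in the Lie algebra $\mathfrak g$ of matrices that commute with $S$ and preserve all $\mathcal U_i$. By Morozov's lemma with $H:=[J,Y]$, we may assume that $(J,H,Y)$ is a triple in $\mathfrak g$.

Each $\mathcal R_d$ is then a representation of $\mathfrak{sl}_2$ over $\mathbb K$. The standard normalized weight bases give it a $\mathbb K$-inner product for which $J^*=Y$. Take real parts, and declare the $\mathcal R_d$ mutually orthogonal. Then $S$ is normal, so $A^*=S^*+Y$ preserves every $\mathcal U_i$. Hence $A$ preserves both $\mathcal U_i$ and $\mathcal U_i^\perp$, which means $AM_i=M_iA$. ∎

## VI. Illustrative Example

We use the three-vehicle platoon of [8, Sec. V], with $A=I_3\otimes A_0$ and $x=\operatorname{col}(p_1,v_1,p_2,v_2,p_3,v_3)$. Since $A$ is nilpotent, Theorem 3 applies in these coordinates to all jointly observable sensors. Let $e_1,\dots,e_6$ be the standard basis.

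*Separate position and velocity sensors.* Suppose that each scalar output involves only positions or only velocities. Then $\mathcal H_1=\operatorname{span}\{e_1,e_3,e_5\}$ and $\mathcal H_2=\operatorname{span}\{e_2,e_4,e_6\}$ form an orthogonal cascade decomposition. Under joint observability, the observer is therefore unconditionally stable. This covers

$$y_1=p_1,\qquad y_2=\operatorname{col}(p_2-p_1,\ v_2),\qquad y_3=p_3-p_2.\tag{10}$$

No coordinates make (10) commutative. Indeed, the equation in (9) reads $AYA=A$, and $\mathcal U_2=\operatorname{span}\{e_1+e_3,e_5,e_6\}$. A solution would give $e_1+e_3=AY(e_1+e_3)\in A\mathcal U_2=\operatorname{span}\{e_5\}$, which is false.

**Remark 2.** The outputs (10) appear in [8, Remark 4], which states that the observer is unstable over certain switching networks and suggests discarding $v_2$. By Theorem 3, no jointly connected network causes such instability, so the measurement can be kept. □

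*Time-headway sensors.* Now let $y_1=p_1$ and $y_i=p_{i-1}-p_i-hv_i$ for $i=2,3$. For $h=0$, the coupling is commutative. For $h>0$, we have $\mathcal U_1^\perp=\operatorname{span}\{e_1,e_2\}$ and $\mathcal U_2^\perp=\operatorname{span}\{e_1-e_3-he_4,\ e_2-e_4\}$. Inverting the Gram matrix of the last two vectors gives

$$\operatorname{tr}\big(A(I-M_1)(I-M_2)\big)=-\frac{h}{4+h^2}\ne0.$$

Thus every positive headway, however small, destroys unconditional stability.

For an explicit network, activate $1\to2$, $2\to1$, $2\to3$, and $3\to2$ cyclically, each for a time $T/4$. As in (7), the large-gain limit of agent 1's period map is $e^{AT/2}M_1e^{AT/4}M_2e^{AT/4}$. Since $M_1$ commutes with $A$, the restriction of this map to $\operatorname{span}\{e_3,e_4\}$ is similar to

$$Q_0=\frac1{4+h^2}\begin{bmatrix}1&T\\0&1\end{bmatrix}\begin{bmatrix}2+h^2&-h\\-h&2\end{bmatrix},\qquad\det(I+Q_0)=\frac{9+2h^2-hT}{4+h^2}.$$

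If $T>2h+9/h$, then $Q_0$ has an eigenvalue below $-1$. The observer is then exponentially unstable for all sufficiently large gains. In SI units with $h=1.5$ s, any period longer than $9$ s suffices.

In agreement with Theorem 5, the coordinates $\operatorname{col}(y_1,\dot y_1,y_2,\dot y_2,y_3,\dot y_3)$ make the coupling commutative and restore unconditional stability.

## VII. Conclusion

Cascade coupling is the part of commutativity that unconditional stability requires. It is necessary for every plant, and it is sufficient for jointly detectable plants of at most polynomial growth in scaled real Jordan coordinates. For these plants, its coordinate-free form decides whether any choice of coordinates is stabilizing.

Two questions remain open here: an exact test in given coordinates that violate the hypotheses of Theorem 3, and the complexity of the coordinate problem for four agents.

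## Appendix

We prove statement 3) of Theorem 5. Let $A^2=O$, and let $\mathfrak E$ be the algebra of matrices preserving every $\mathcal U_i$. By Proposition 6, stabilizing coordinates exist if and only if there are $\Pi_1,\dots,\Pi_m\in\mathfrak E$ with

$$\sum_k\Pi_k=I,\qquad\Pi_j\Pi_k=O\ \ (j\ne k),\qquad\Pi_jA\Pi_k=O\ \ (j\ge k).\tag{11}$$

Allowing zero projections, we may take $m=n$. This is a system of polynomial equations of polynomial size, so the problem belongs to $\exists\mathbb R$. We prove hardness in three steps.

*Step 1: A rank condition.* Take a rational system of quadratic equations in $w\in\mathbb R^{q-1}$. Each equation is linear in $Z=\operatorname{col}(1,w)\operatorname{col}(1,w)^\top$. Let $Z_0+\mathcal Z$ be the affine space of symmetric $q\times q$ matrices that satisfy these linear equations and $Z_{11}=1$. If that space is empty, take instead $q=2$, $Z_0=I_2$, and $\mathcal Z=\{O\}$. The quadratic system is solvable exactly when $Z_0+\mathcal Z$ contains a matrix of rank at most one.

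*Step 2: An algebra.* Consider the block upper triangular matrices $X$ with block sizes $(q,1,1,q)$ and $X_{11}=X_{44}=\beta(X)I_q$ for a scalar $\beta(X)$. They form an algebra. Those with $X_{14}\in\mathcal Z$ and all other blocks zero form a two-sided ideal. Let $\Lambda$ be the quotient.

Define $a\in\Lambda$ by $a_{23}=1$ and $a_{14}=Z_0$, with all other blocks zero. Then $a^2=O$. We claim that (11), with $a$ in place of $A$, is solvable in $\Lambda$ exactly when the rank condition holds.

Suppose that (11) holds. Since $\beta$ is an algebra homomorphism, one of the idempotents, say $\Pi$, has $\beta(\Pi)=1$. The $(1,4)$ block of $\Pi a\Pi=O$ gives $Z_0+\Pi_{12}\Pi_{34}\in\mathcal Z$. Thus $-\Pi_{12}\Pi_{34}$ has rank at most one and lies in $Z_0+\mathcal Z$.

Conversely, let $\eta\xi^\top\in Z_0+\mathcal Z$. Define $b\in\Lambda$ by $b_{12}=\eta$ and $b_{34}=\xi^\top$, with all other blocks zero, so that $(I+b)^{-1}=I-b$. The $(1,4)$ block of $a':=(I+b)a(I-b)$ is $Z_0-\eta\xi^\top$, which vanishes in $\Lambda$. Only the blocks $(2,3)$, $(1,3)$, and $(2,4)$ remain.

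Let $P_1,P_2,P_3$ be the diagonal projections onto the block index sets $\{2\}$, $\{1,4\}$, and $\{3\}$. Then $P_ja'P_k=O$ for $j\ge k$. Hence $\Pi_k:=(I-b)P_k(I+b)$ solves (11), which proves the claim.

*Step 3: Five sensors.* It remains to realize $\Lambda$ as $\mathfrak E$. That five subspaces suffice is due to Brenner [14]. We give a construction to control its size.

Identify $\Lambda$ with $\mathbb R^\nu$ through a rational basis. Let $G_1,\dots,G_\nu$ be the matrices of right multiplication by the basis elements. On $\mathcal X:=\Lambda^\nu$, put $T_1:=\operatorname{diag}(1,\dots,\nu)\otimes I_\nu$. Let $T_2$ be block bidiagonal, with $G_1,\dots,G_\nu$ on the diagonal and identity blocks just below it.

A matrix commuting with $T_1$ is block diagonal. It also commutes with $T_2$ exactly when its blocks are equal and commute with every $G_k$. The linear maps of $\Lambda$ that commute with all right multiplications are precisely the left multiplications.

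In $\mathcal X\times\mathcal X$, take as $\mathcal U_1,\dots,\mathcal U_5$ the two coordinate subspaces and the graphs of $I$, $T_1$, and $T_2$. A matrix preserves all five exactly when it equals $\operatorname{diag}(X,X)$ with $X$ commuting with $T_1$ and $T_2$. Hence $\mathfrak E\cong\Lambda$.

Let $A\in\mathfrak E$ correspond to $a$, and choose rational $C_i$ with $\ker C_i=\mathcal U_i$. Then $A^2=O$, and the system is jointly observable because $\mathcal U_1\cap\mathcal U_2=\{0\}$. Its dimension is $2\nu^2$ with $\nu\le(q+2)^2$, and all data are computable in polynomial time. It has stabilizing coordinates exactly when the quadratic system is solvable. Repeating sensors covers $N>5$. ∎
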